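# The exact uniform error of quadrature-based features in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform error of the spherical-radial quadrature features of Munkhoeva, Kapushev, Burnaev and Oseledets. Their guarantee asks for order $d\varepsilon^{-2}\log\frac1{\varepsilon\delta}$ features to reach error $\varepsilon$ with probability $1-\delta$ on a domain of fixed diameter. We show that order $\varepsilon^{-2}(d+\log\frac1\delta)$ suffices under weaker assumptions. For the Gaussian kernel we then determine the required number up to a factor $1+o(1)$ as $d\to\infty$ and $\varepsilon\to0$, for every fixed diameter and uniformly in $\delta\le\frac12$. The answer is an explicit one-dimensional minimum. At unit diameter and fixed $\delta$ it is about $0.103\,d/\varepsilon^2$, and random Fourier features need more than eight times as many.

## 1 Introduction

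A kernel method can be run on a large dataset once the kernel is replaced by an inner product of explicit features [1]. Such features come from discretizing an integral
$$k(x,y)=\mathbb E f_{xy}(w),\qquad f_{xy}(w)=\phi(w^\top x)^\top\phi(w^\top y),\qquad w\sim\mathcal N(0,I_d).$$
The Gaussian kernel $e^{-\|x-y\|^2/2}$ has $f_{xy}(w)=\cos(w^\top(x-y))$. We measure an approximation $\hat k$ on a compact set $\mathcal X$ of diameter $l$ by
$$\Delta=\sup_{x,y\in\mathcal X}|\hat k(x,y)-k(x,y)|.$$

Munkhoeva et al. [2] evaluate the integral with a stochastic rule of degree $(3,3)$. They assume $|\phi|\le\kappa$, $|\phi'|\le\mu$ and $|1-f_{xy}(w)|\le M\|w\|^2$. At unit bandwidth, their Proposition 3.1 states that $\Delta\le\varepsilon$ with probability $1-\delta$ when the number of features satisfies
$$D\ge\frac{8M^2(d+1)}{\varepsilon^2}\Big[\frac{2d}{d+1}\log\frac{l\kappa\mu}{\varepsilon}+\log\frac{\beta_d}{\delta}\Big],\qquad \beta_d\to64.\tag{1}$$
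For the Gaussian kernel they report a constant four times smaller than the one for random Fourier features (RFF). That is a comparison of two upper bounds, so it does not tell how many features either method needs. The argument for (1) also treats nodes that share a random rotation as independent. Our proofs account for this dependence and do not use (1).

The contributions are as follows.

- We remove $\log\frac1\varepsilon$ from (1) and replace $d\log\frac1\delta$ by $d+\log\frac1\delta$. The bound holds for all $d\ge3$ and also covers the first-order arc-cosine kernel (Proposition 3.1).
- We show that in high dimension the tails of $\Delta$ match, on the exponential scale, those of the supremum of an explicit Gaussian process (Proposition 3.2).
- Our main result is the asymptotically exact form of (1) for the Gaussian kernel, with a matching lower bound for the rule (Proposition 3.3).
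- We find the constants for orthogonal random features (ORF) and RFF. The first equals that of the quadrature rule, and the second is strictly larger at every diameter (Proposition 3.4).

## 2 Quadrature Rules and Random Features

Let $d\ge3$, and let $v_1,\dots,v_{d+1}$ be the unit vertices of a centered regular simplex. Draw independent Haar orthogonal matrices $Q_1,\dots,Q_n$ and independent radii $\rho_{ij}\sim\chi(d+2)$. Put
$$u_{ij}=\sqrt d\,Q_iv_j,\qquad r_{ij}=\rho_{ij}/\sqrt d,\qquad N=n(d+1).$$
For $p=(x,y)$, the rule of [2], adapted from Genz and Monahan [3], is
$$\hat k(p)=f_p(0)+\frac1N\sum_{i,j}g_p(r_{ij},u_{ij}),\qquad g_p(r,u)=\frac{f_p(ru)+f_p(-ru)-2f_p(0)}{2r^2}.\tag{2}$$
It has $D=2N+1$ features. As in the analysis of [2], the radii are not resampled to make the weight at the origin positive.

Multiplying the $\chi(d+2)$ density by $d/\rho^2$ gives the $\chi(d)$ density. Hence $\mathbb Er^{-2}=1$ and $\hat k$ is unbiased. Within a block,
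$$\frac1{d+1}\sum_ju_{ij}u_{ij}^\top=I,\qquad u_{ij}^\top u_{ij'}=(d+1)\mathbf 1_{j=j'}-1.\tag{3}$$

For the Gaussian kernel, RFF and ORF [4] average $\cos(w^\top(x-y))$ over $N$ frequencies and have $2N$ features. RFF uses independent Gaussian frequencies. ORF uses $\rho_{ij}Q_ie_j$, where $(e_j)$ is the standard basis, $\rho_{ij}\sim\chi(d)$ and $N=nd$.

## 3 Error bounds

We use the following conditions, for all $w\in\mathbb R^d$ and $p,p'\in\mathcal X^2$.

- **(A1)** $|f_p(w)-f_p(0)|\le M\|w\|^2$.
- **(A2)** $|f_p(w)-f_{p'}(w)|\le L\|p-p'\|(\|w\|+\|w\|^2)$.
- **(A3)** $\phi$ is $C^1$ and $\|\nabla_wf_p(w)\|\le K$.

The assumptions of (1) imply (A1) and (A2) with $L=\sqrt2\kappa\mu$. The Gaussian kernel satisfies all three with $M=l^2/2$, $L=\sqrt2\min(1,l)$ and $K=l$. The value $M=\frac12$ used in [2] thus corresponds to $l\le1$. All proofs are in the Appendix.

**Proposition 3.1.** *Assume (A1) and (A2). There is an absolute constant $C$ such that $\Delta\le\varepsilon$ with probability at least $1-\delta$ whenever*
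$$N\ge\frac{CM^2}{\varepsilon^2}\Big[d\log\Big(2+\frac{Ll}M\Big)+\log\frac1\delta\Big].$$

The first-order arc-cosine kernel has the unbounded activation $\phi=\sqrt2\max(0,\cdot)$, so (1) does not apply to it. On the centered ball of radius $R$ it has $M=2R^2$ and $L=2\sqrt2R$. Order $R^4\varepsilon^{-2}(d+\log\frac1\delta)$ features therefore suffice.

To find the constant, let $\Pi$ be the orthogonal projection onto the Hermite polynomials of degrees $4,6,8,\dots$. Let $G$ be the centered Gaussian process on $\mathcal X^2$ with covariance
$$\Sigma(p,p')=\mathbb E[\Pi f_p(w)\,\Pi f_{p'}(w)].$$

**Proposition 3.2.** *Assume (A1)–(A3) with $M,L,K,l\le\Lambda$. For each $\eta>0$ there is $C_0=C_0(\Lambda,\eta)$ such that the following holds whenever $C_0\le d\le S\le N/C_0$. Let $V_1,V_2$ be $\sqrt N\Delta$ and $\sup|G|$, in either order. Then for all $s$,*
$$\mathbb P(V_1\ge s)\le e^{\eta S}\,\mathbb P(V_2\ge s-\eta\sqrt S)+e^{-S/\eta},$$
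$$\mathbb P(V_1\le s)\le e^{\eta S}\,\mathbb P(V_2\le s+\eta\sqrt S)+e^{-S/\eta}.$$

For the Gaussian kernel these tails can be computed. Define
$$A=e^{-l^2}\Big(\cosh l^2-1-\frac{l^4}2\Big),\qquad B=l^2e^{-l^2}(\sinh l^2-l^2),$$
$$\Psi=\min_{t>0}\Big(A+\frac Bt\Big)\Big(d\log(1+t)+2\log\frac1\delta\Big).$$

**Proposition 3.3 (main result).** *Let $k$ be the Gaussian kernel, $l>0$ and $0<\eta<1$. There is $C_0=C_0(l,\eta)$ such that the following hold for all $d\ge C_0$, $0<\delta\le\frac12$ and $N\ge C_0(d+\log\frac1\delta)$.*

*(a) For every $\mathcal X$ of diameter at most $l$,*
$$\mathbb P\big(\Delta>(1+\eta)\sqrt{\Psi/N}\big)\le\delta.$$

*(b) If $\mathcal X$ is a ball of diameter $l$,*
$$\mathbb P\big(\Delta>(1-\eta)\sqrt{\Psi/N}\big)>\delta.$$

For fixed $l$, $\Psi$ has order $d+\log\frac1\delta$. So as $d\to\infty$ and $\varepsilon\to0$, with no relation between them, the sharp version of (1) is
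$$D\ge(2+o(1))\,\Psi/\varepsilon^2 .$$
For example, take $l=1$ and $t=4$. For large $d$ and small $\varepsilon$ it suffices that
$$D\ge\frac{0.103\,d+0.128\log(1/\delta)}{\varepsilon^2},$$
and $0.103$ cannot be replaced by $0.102$. In the same setting (1) asks for about $d\varepsilon^{-2}(4\log\frac1\varepsilon+2\log\frac{64}\delta)$ features.

For fixed $\delta$ we have $\Psi\sim E_0^2d$, where $E_0^2=\min_{t>0}(A+B/t)\log(1+t)$. This lets us compare the methods by their actual errors.

**Proposition 3.4.** *Proposition 3.3 holds unchanged for ORF. For RFF on a ball of diameter $l$, as $d\to\infty$ and $N/d\to\infty$, the variable $\sqrt{N/d}\,\Delta$ converges in probability to a constant $E_{\rm RFF}$, identified in Appendix D. It satisfies*
$$E_0^2+l^4e^{-l^2}\le E_{\rm RFF}^2\le\big(E_0+l^2e^{-l^2/2}\big)^2 .$$

The table evaluates these formulas. Each entry is the number of frequencies needed, in units of $d/\varepsilon^2$.

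| $l$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Quadrature rule and ORF | 0.000409 | 0.0514 | 1.20 | 2.59 |
| RFF (enclosing interval) | 0.049–0.059 | 0.419–0.695 | 1.49–2.69 | 2.59–2.62 |

The saving over RFF grows like $l^{-4}$ as $l\to0$, exceeds a factor of $8$ at $l=1$, and tends to a factor of $1$ as $l\to\infty$.

## 4 Related work

Uniform bounds for RFF begin with [1] and were refined by Sutherland and Schneider [5]. Sriperumbudur and Szabó [6] used chaining to obtain the rate $N^{-1/2}$ with an additive confidence term. Proposition 3.1 brings a bound of this kind to the dependent, weighted nodes in (2). None of these works identifies the leading constant.

For dependent nodes, Lin et al. [7] prove uniform convergence of orthogonal Monte Carlo. Their sample size for bounded integrands keeps a factor $\log\frac1\varepsilon$. Belhadji, Zhu and Marzouk [8] bound the pointwise mean squared error of related spherical-radial rules and leave uniform bounds open. They exploit the cancellation of the second spherical harmonic, as we do. Mahabadi, Silwal and Wagner [9] address the separate question of computing features quickly. Deterministic rules converge faster in fixed dimension [10], and our lower bound does not concern them.

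Several of our tools come from other areas. The decoupling inequality is due to Barthe, Cordero-Erausquin, Ledoux and Maurey [11], who extend an inequality of Carlen, Lieb and Loss. Comparing maxima by interpolation and integration by parts follows [12, 13], and using the Laplacian for normal approximation follows Meckes [14]. Dembo, Montanari and Sen [15] earlier identified a sharp constant, for graph cuts, with a spin glass ground state.

On each sphere our limiting process is a spherical spin glass. The ground state formula is due to Chen and Sen [16] and to Jagannath and Tobasco [17]. The upper tail for models with one step of replica symmetry breaking was determined by Huang and Sellke [18], following predictions of Lacroix-A-Chez-Toine, Fyodorov and Le Doussal. Lemma C.3 is a case of their theorem. We include a proof by their method to obtain the rate in the form we need. The convexity criterion in Lemma C.1 goes back to Talagrand [19]. What is new here is the reduction of the quadrature error to this model, including exponentially small probabilities, and the resulting feature counts.

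## 5 Conclusion

The degree $(3,3)$ rule needs $O(\varepsilon^{-2}(d+\log\frac1\delta))$ features on domains of fixed size. For the Gaussian kernel on a ball, the exact asymptotic count is $2\Psi/\varepsilon^2$. To leading order its whole advantage over RFF comes from orthogonality, since ORF has the same count. We have not made $C$ or $C_0$ explicit. The results concern Haar rotations, and the butterfly rotations used in the experiments of [2] remain to be analyzed.

# Appendix

Write $X_p=\sqrt N(\hat k(p)-k(p))$, and let $(r,u)$ be a copy of $(r_{11},u_{11})$. Let $P_p$ be the orthogonal projection onto a plane through the origin containing $x$ and $y$. Since $f_p(w)=f_p(P_pw)$, conditions (A1) and (A2) give
$$|g_p|\le M\|P_pu\|^2,\qquad|g_p-g_{p'}|\le L\|p-p'\|\Big(\frac{\|Pu\|}r+\|Pu\|^2\Big),\tag{4}$$
where $P$ projects onto the sum of the two planes. For projections of rank at most four, $\mathbb E\|Pu\|^{2m}\le\mathbb E\|Pw\|^{2m}\le m!\,C^m$.

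Constants $C,c>0$ may change from line to line. They are absolute in Appendix A, depend on $\Lambda$ in Appendix B, and depend on $l$ and $\eta$ afterwards.

## A Proof of Proposition 3.1

### A.1 Concentration at one point

**Lemma A.1.** *Suppose $Y=g(r,u)$ satisfies $\mathbb E|Y|^m\le m!\,\sigma^2b^{m-2}$ for all integers $m\ge2$. For $\nu\ge1$, with probability at least $1-e^{-\nu}$,*
$$\Big|N^{-1/2}\sum_{i,j}\big(g(r_{ij},u_{ij})-\mathbb EY\big)\Big|\le C\big(\sigma\sqrt\nu+b\nu/\sqrt N\big).$$

*Proof.* We use [11, Theorem 6 and Proposition 9]: if unit vectors satisfy $\sum_jc_jv_jv_j^\top\preceq I$ and $Q$ is Haar on $SO(d)$, then for nonnegative $F_j$,
$$\mathbb E\prod_jF_j(Qv_j)^{c_j/2}\le\prod_j\big(\mathbb EF_j(Qv_j)\big)^{c_j/2}.$$
Conditioning on $\det Q$ extends this to $O(d)$. By (3) we may take $c_j=2/3$.

Integrate out the independent radii, apply the inequality to each block, and use Jensen's inequality in $r$. For $|\lambda|\le1/(6b)$ this gives
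$$\mathbb E\exp\Big(\lambda\sum_{i,j}(g(r_{ij},u_{ij})-\mathbb EY)\Big)\le\big(\mathbb Ee^{3\lambda(Y-\mathbb EY)}\big)^{N/3}\le e^{6N\lambda^2\sigma^2}.$$
Chernoff's bound finishes the proof. ∎

### A.2 Passing to a net

**Lemma A.2.** *Assume (A1) and (A2). Let $T\subset\mathcal X^2$ be a $\zeta$-net, and let $\max(d,\log|T|)\le\nu\le N$. With probability at least $1-e^{-\nu}$,*
$$\sup|X|\le\max_T|X|+C\big(L\zeta\sqrt\nu+M\nu/\sqrt N\big).$$

*Proof.* Put $a=\sqrt{\nu/N}\le1$. Split $X=X^-+X^+$ into the centered sums formed from $g_p\mathbf 1_{r<a}$ and $g_p\mathbf 1_{r\ge a}$.

Since $\mathbb Er^{-2}=1$, we have $\mathbb P(r<a)\le a^2$. Let $W=N^{-1}\sum\mathbf 1_{r_{ij}<a}u_{ij}u_{ij}^\top$. For a unit vector $e$, Lemma A.1 applies to $\mathbf 1_{r<a}(e^\top u)^2$ with $\sigma=Ca$ and $b=C$. A union bound over a $\frac14$-net of the sphere, of size at most $9^d$, gives $\|W\|\le Ca^2$ except with probability $e^{-\nu}/2$. Then (4) yields
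$$\sup|X^-|\le2M\sqrt N(\|W\|+a^2)\le CM\nu/\sqrt N.$$

Next, $\mathbb E[r^{-m}\mathbf 1_{r\ge a}]\le a^{-(m-2)}$. By (4), Lemma A.1 applies to $X^+_p-X^+_{p'}$ with $\sigma=CL\|p-p'\|$ and $b=\sigma/a$.

Take $T_0=T$ and $2^{-m}\zeta$-nets $T_m$ with $|T_m|\le|T|(C2^m)^{2d}\le e^{Cm\nu}$ for $m\geq1$. Link each point of $T_m$ to a nearest point of $T_{m-1}$, and apply Lemma A.1 to each link with a large multiple of $m\nu$ in place of $\nu$. Except with total probability $e^{-\nu}/2$, every increment at every level $m$ is at most
$$CL\zeta2^{-m}\Big(\sqrt{m\nu}+\frac{m\nu}{a\sqrt N}\Big)\le CL\zeta\,m2^{-m}\sqrt\nu.$$
Sum over $m$ and use the continuity of $X^+$. ∎

### A.3 Error probability

Let $\nu$ be a large absolute multiple of $d\log(2+Ll/M)+\log\frac1\delta$. We show that $\Delta\le CM\sqrt{\nu/N}$ with probability at least $1-\delta$.

By (3) and (4), $\hat k$ and its mean $k$ lie within $2M$ of $f_p(0)$. So $\Delta\le4M$ always, which settles the case $\nu>N$.

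If $\nu\le N$, take $\zeta=M/L$ and a net with $|T|\le(1+2\sqrt2\,l/\zeta)^{2d}\le e^\nu$. Lemma A.1 with $\sigma=b=CM$ gives $\max_T|X|\le CM\sqrt\nu$ except with probability $e^{-\nu}$. Lemma A.2 extends this bound to $\mathcal X^2$. The total failure probability is at most $2e^{-\nu}\le\delta$. ∎

## B Proof of Proposition 3.2

Set $\theta=\max(1/d,S/N)^{1/3}$ and $\nu=\theta^{-1/2}S$. Taking $C_0$ large makes $\theta$ as small as we wish. Choose a $\theta$-net $T$ of $\mathcal X^2$ with
$$\log(2|T|)\le CS\log(1/\theta)\le\nu\le N.$$

### B.1 Removing the small scales and the radii

By Lemma A.2, $\sup|X|-\max_T|X|\le C\sqrt{\theta S}$ except with probability $e^{-\nu}$. Condition (A2) gives $\|G_p-G_{p'}\|_{L^2}\le C\|p-p'\|$, so the same chaining proves this bound for $G$.

Define
$$h_p(u)=\mathbb E_r\,g_p(r,u),\qquad\bar X_p=N^{-1/2}\sum_{i,j}\big(h_p(u_{ij})-\mathbb Eh_p\big).$$
The function $h_p$ is even and $C^1$. It depends only on $P_pu$, and $\|\nabla h_p\|\le K\,\mathbb Er^{-1}\le K$. From (2), (4) and (A3),
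$$|g_p(r,u)-g_p(1,u)|\le M\|P_pu\|^2|1-r^2|+K\|P_pu\|\,|1-r|.\tag{5}$$
The right side has $L^2$ norm at most $Cd^{-1/2}$.

Thus $Y=g_p(r,u)-h_p(u)$ satisfies $\mathbb EY^2\le C/d$ and $|Y|\le2M\|P_pu\|^2$. By Cauchy–Schwarz,
$$\mathbb E|Y|^m\le(\mathbb EY^2\,\mathbb EY^{2m-2})^{1/2}\le d^{-1/2}m!\,C^m.$$
Lemma A.1 now gives, except with probability $e^{-\nu}$,
$$\max_T|X-\bar X|\le C\big(d^{-1/4}\sqrt\nu+\nu/\sqrt N\big)\le C\sqrt{\theta S}.$$
It remains to compare $\bar X$ with $G$ on $T$.

### B.2 Covariance of the rule

Let $h_{p,m}$ be the spherical harmonic component of $h_p$ of degree $m$. Let $\mathcal P_m$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $\mathcal P_m(1)=1$. The Funk–Hecke formula gives
$$\mathbb E\bar X_p\bar X_{p'}=\sum_{m=2,4,\dots}\big(1+d\,\mathcal P_m(-1/d)\big)\,\mathbb E[h_{p,m}(u)h_{p',m}(u)].$$
Since $\mathcal P_2(s)=(ds^2-1)/(d-1)$, the term $m=2$ vanishes.

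Laplace's formula reads $\mathcal P_m(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,y)^m$, where $y$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For $m\ge4$ it gives $|\mathcal P_m(-1/d)|\le\mathbb E(d^{-2}+y^2)^2\le Cd^{-2}$. Up to $O(1/d)$, the covariance is therefore the inner product of $h_p$ and $h_{p'}$ with their components of degrees $0$ and $2$ removed.

Couple $u=\sqrt d\,w/\|w\|$. By (5) and (A3), $h_p(u)$ is within $Cd^{-1/2}$ in $L^2$ of $g_p(1,w)$, which is the even part of $f_p(w)-f_p(0)$. By invariance under orthogonal maps fixing the plane, the removed part of $h_p$ is its least-squares projection onto four functions: $1$ and the three quadratic monomials in orthonormal coordinates of $P_pu$. The same description, with $w$ in place of $u$, gives the Hermite components of $g_p(1,w)$ of degrees $0$ and $2$.

The two sets of four functions differ by $O(d^{-1/2})$ in $L^2$, and the Gaussian set has a fixed invertible Gram matrix. So the two residuals also differ by $O(d^{-1/2})$ in $L^2$. Hence
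$$|\mathbb E\bar X_p\bar X_{p'}-\Sigma(p,p')|\le Cd^{-1/2}\le\theta/2.\tag{6}$$

### B.3 Integration by parts over the rotations

On functions of two coordinates $y$, the Laplacian of $\mathbb S^{d-1}$ acts as
$$\mathcal L_d=\sum_{a,b=1}^2(\delta_{ab}-y_ay_b)\partial_a\partial_b-(d-1)\,y^\top\nabla .$$
Let $H(y)$ be a polynomial with spherical mean zero. The operator $\mathcal L_d$ is self-adjoint on polynomials of bounded degree, and its kernel consists of the constants. So $-\mathcal L_dU=H$ has a polynomial solution. Differentiating the equation gives
$$(d-1-\mathcal L_{d+2})\nabla U=\nabla H.$$
The maximum principle on $\mathbb S^{d+1}$, applied to each directional derivative, shows that on the unit disc
$$\sup\|\nabla U\|\le\sup\|\nabla H\|/(d-1).\tag{7}$$

Let $\Omega$ range over the matrices $e_ae_b^\top-e_be_a^\top$ with $1\le a<b\le d$. Let $\partial_\Omega$ be the derivative along $Q\mapsto e^{s\Omega}Q$. The operator $\sum_\Omega\partial_\Omega^2$ acts on functions of $Qv_j$ as the spherical Laplacian. Invariance of Haar measure gives, for $F\in C^1(O(d))$,
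$$\mathbb E[H(Qv_j)F(Q)]=\sum_\Omega\mathbb E\big[\nabla U(Qv_j)^\top\Omega Qv_j\;\partial_\Omega F(Q)\big].$$
Approximate $H(y)=h_p(\sqrt d\,y)-\mathbb Eh_p$ by mean-zero polynomials in $C^1$ on the disc. By (7) the fields $\nabla U$ converge uniformly, so the identity persists. Let $\alpha_p(u)$ be the limit of $(d+1)d^{-1/2}\nabla U(u/\sqrt d)$. It takes values in the plane of $p$, and $\|\alpha_p\|\le2K$.

Write $\langle\cdot\rangle_i$ for the average over the directions $u_{ij}$ of block $i$. Summing the identity and using the chain rule, we get for smooth $F:\mathbb R^T\to\mathbb R$
$$\mathbb E[\bar X_pF(\bar X)]=\sum_{p'\in T}\mathbb E[\tau(p,p')\,\partial_{p'}F(\bar X)],\tag{8}$$
where
$$\tau=\frac1n\sum_i\tau_i,\qquad\tau_i(p,p')=\sum_\Omega\langle\alpha_p^\top\Omega u\rangle_i\,\langle\nabla h_{p'}^\top\Omega u\rangle_i .$$
Taking $F$ linear shows that $\mathbb E\tau$ is the covariance of $\bar X$.

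Expand $\alpha_p$ and $\nabla h_{p'}$ in orthonormal bases of their planes. This gives four pairs of terms $a(u)e$ and $b(u)e'$, with $|a|\le2K$ and $|b|\le K$. We use the identity
$$\sum_\Omega(e^\top\Omega v)(e'^\top\Omega v')=(e^\top e')(v^\top v')-(e'^\top v)(e^\top v').$$
Together with (3), it shows that each pair contributes to $\tau_i$ the amount
$$(e^\top e')\big(\langle ab\rangle_i-\langle a\rangle_i\langle b\rangle_i\big)-\langle a\,e'^\top u\rangle_i\,\langle b\,e^\top u\rangle_i.\tag{9}$$

By (3) and Cauchy–Schwarz, the five averages in (9) are bounded by $C$. By Lemma A.1 with $n=1$, each deviates from its mean by more than $s$ with probability at most $Ce^{-cd\min(s,s^2)}$. Being bounded, they are subgaussian with variance proxy $C/d$.

Expression (9) is Lipschitz in these averages on their range. So $\tau_i-\mathbb E\tau_i$ is also subgaussian with proxy $C/d$. Independence of the blocks and (6) give
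$$\omega:=\mathbb P\Big(\max_{T\times T}|\tau-\Sigma|>\theta\Big)\le2|T|^2e^{-cN\theta^2}\le e^{-cS/\theta}.\tag{10}$$
Moreover $|\tau-\Sigma|\le C$ always.

### B.4 Interpolation

Put $\beta=\theta^{-1/3}\sqrt S$ and $\gamma=\theta^{1/6}\sqrt S$. For a threshold $s$ and $x\in\mathbb R^T$ define
$$Z(x)=\sum_{p\in T}\sum_\pm e^{\beta(\pm x_p-s)},\qquad\Phi=\frac Z{1+Z}.$$
Direct differentiation gives $\sum_{p,p'}|\partial_p\partial_{p'}\Phi|\le3\beta^2\Phi(1-\Phi)$.

Take $G$ independent of $\bar X$. Let $F$ be either $\Phi$ or $1-\Phi$, and put $\varphi(v)=\mathbb EF(\sqrt v\,\bar X+\sqrt{1-v}\,G)$. By (8) and Gaussian integration by parts, for $0<v<1$,
$$|\varphi'(v)|=\tfrac12\Big|\sum_{p,p'}\mathbb E\big[(\tau-\Sigma)(p,p')\,\partial_p\partial_{p'}F\big]\Big|\le\tfrac32\beta^2\big(\theta\varphi(v)+C\omega\big).$$
By Grönwall's inequality, the numbers $\mathbb EF(\bar X)+C\omega/\theta$ and $\mathbb EF(G)+C\omega/\theta$ differ by a factor of at most $\exp(\frac32\theta^{1/3}S)$.

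Let $\omega'=2|T|e^{-\beta\gamma}\le\exp(-\frac12\theta^{-1/6}S)$. We have $\Phi\le\omega'$ when $\max|x_p|\le s-\gamma$, and $1-\Phi\le\omega'$ when $\max|x_p|\ge s+\gamma$. So $F=\Phi$ compares the upper tails of the two maxima in both directions, and $F=1-\Phi$ compares their lower tails.

Including Section B.1, the total shift of the threshold is at most $C\theta^{1/6}\sqrt S$. The multiplicative loss is at most $\exp(\frac32\theta^{1/3}S)$. By (10), the additive loss is at most $\exp(-c\theta^{-1/6}S)$. Taking $\theta$ small proves the proposition. ∎

## C Proof of Proposition 3.3

Index $G$ by $z=x-y$, so that $\|z\|\le l$. When $\mathcal X$ is a ball of diameter $l$, every such $z$ occurs. The Hermite expansion of the cosine gives
$$\Sigma(z,z')=e^{-(\|z\|^2+\|z'\|^2)/2}\Big(\cosh(z^\top z')-1-\tfrac12(z^\top z')^2\Big).$$
For unit vectors $x,x'$ we thus have $\Sigma(lx,lx')=\xi(x^\top x')$, where
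$$\xi(q)=e^{-l^2}\big(\cosh(l^2q)-1-l^4q^2/2\big),\qquad\xi(1)=A,\quad\xi'(1)=B\ge4A.$$

### C.1 Optimizing over $t$

For $\alpha\ge0$ let
$$E_\alpha^2=\min_{t>0}(A+B/t)(\log(1+t)+2\alpha).\tag{11}$$
Then $\Psi=dE_\alpha^2$ at $\alpha=d^{-1}\log\frac1\delta$. As an infimum of increasing affine functions, $E_\alpha^2$ is nondecreasing and continuous on $[0,\infty)$. Define
$$J_t(q)=\int_q^1\Big(\frac{\xi'(y)}B-\frac y{1+t(1-y)}\Big)dy=\frac{A-\xi(q)}B+\frac{1-q}t-\frac{1+t}{t^2}\log(1+t(1-q)).$$

For $0\le q<1$ this is strictly increasing in $t$. In particular $J_t(0)$ increases from $A/B-\frac12<0$ to $A/B$, so it has a unique zero $t_0>0$. The objective in (11) has derivative $BJ_t(0)/(1+t)-2\alpha B/t^2$ and tends to infinity with $t$. Its minimum is therefore attained at $t_0$ if $\alpha=0$, and at some $t>t_0$ if $\alpha>0$. It follows that $\Psi$ has the same order as
$$S:=d+\log(1/\delta).$$

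**Lemma C.1.** *If $t>t_0$, then $J_t>0$ on $[0,1)$ and $\xi''(1)<B(1+t)$.*

*Proof.* The function $J=J_{t_0}$ and its derivative vanish at both $0$ and $1$. Also
$$J''(q)=\frac{1+t_0}{(1+t_0(1-q))^2}-\frac{\xi''(q)}B,\qquad J''(0)>0.$$
At a zero of $J''$, the function $\xi''(q)^{-1/2}$ meets a fixed affine function. But $\xi''(q)^{-1/2}$ is a positive multiple of $1/\sinh(l^2q/2)$, which is strictly convex. So $J''$ has at most two zeros in $(0,1)$.

By Rolle's theorem, an interior zero of $J$ would produce three. Hence $J>0$ on $(0,1)$ and $J''(1)\ge0$, that is, $\xi''(1)\le B(1+t_0)$. Monotonicity in $t$ gives both claims. ∎

### C.2 Upper bound for the Gaussian process

**Lemma C.2.** *For large $d$,* $\ \mathbb P\big(\sup_{\|z\|\le l}|G(z)|\ge(1+\frac\eta2)\sqrt\Psi\big)\le\delta e^{-cS}$.

*Proof.* Let $g_0$ be an independent standard normal variable. On the unit sphere, the processes $G(lx)+\sqrt{B-A}\,g_0$ and $\sqrt B\,w^\top x$ have equal variances. Convexity of $\xi$ gives $\xi(q)+B-A\ge Bq$. So Slepian's inequality yields, for $\lambda>0$,
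$$\mathbb Ee^{\lambda\max_xG(lx)}\le e^{-\lambda^2(B-A)/2}\,\mathbb Ee^{\lambda\sqrt B\|w\|}\le(1+t)^{d/2}e^{\lambda^2(A+B/t)/2}.$$
The last step uses $\lambda\sqrt B\|w\|\le\frac t{2(1+t)}\|w\|^2+\frac{1+t}{2t}\lambda^2B$. Therefore, for $s>0$,
$$\mathbb P\Big(\max_{\|z\|=l}G(z)\ge s\Big)\le(1+t)^{d/2}\exp\Big(-\frac{s^2}{2(A+B/t)}\Big).\tag{12}$$

With $v=l^2$, the derivatives of $A$ and $B/v$ in $v$ are $e^{-v}(1-v+v^2/2-e^{-v})$ and $e^{-v}(e^{-v}-1+v)$. Both are nonnegative. So the right side of (12) also bounds the tail on every smaller sphere.

Apply (12) to $\pm G$ on the spheres of radii $jl/d$, $1\le j\le d$. Take $s=(1+\eta/4)\sqrt\Psi$, and let $t\ge t_0$ attain the minimum in $\Psi$. The union bound is at most
$$2d\,\delta\exp\Big(-\frac\eta2\Big[\frac d2\log(1+t_0)+\log\frac1\delta\Big]\Big).$$
These spheres contain a $2l/d$-net of the ball of size at most $(Cd)^{d+1}$. Gaussian chaining, as in Lemma A.2 with $\nu=Sd$, shows that passing from this net to the ball costs at most $C\sqrt{S/d}=o(\sqrt\Psi)$, except with probability $e^{-Sd}$. ∎

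### C.3 Lower bound for the Gaussian process

We use three known facts. Let $\vartheta$ be an entire function with nonnegative Taylor coefficients and $\vartheta(0)=0$. Let $H$ be the centered Gaussian field on $\mathbb R^d$ with covariance $\vartheta(x^\top x')/d$.

**(F1)** ([16, Theorem 1], as stated in [18, Theorem 2.1].) The maximum of $H$ on $\mathbb S^{d-1}$ converges in probability to
$$\mathcal Q(\vartheta)=\inf_\psi\frac12\Big[\vartheta'(0)\psi(0)+\int_0^1\Big(\vartheta''\psi+\frac1\psi\Big)\Big].$$
The infimum is over continuous, positive, concave, nonincreasing functions $\psi$ on $[0,1]$.

**(F2)** ([18, Proposition 2.12].) With probability tending to one, the derivatives of $H$ of order at most three are bounded in operator norm on the unit ball by a constant independent of $d$.

**(F3)** ([18, Lemma 2.14].) At a fixed unit vector, the spherical Hessian is $\sqrt{\vartheta''(1)}\,W-(\partial_rH)I$. Here $W$ is a GOE matrix of size $d-1$ with off-diagonal variance $1/d$. The matrix $W$, the spherical gradient $\nabla_{\rm sp}H\sim\mathcal N(0,\vartheta'(1)I/d)$ and the pair $(H,\partial_rH)\sim\mathcal N(0,\Gamma/d)$ are independent, where
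$$\Gamma=\begin{pmatrix}\vartheta(1)&\vartheta'(1)\\\vartheta'(1)&\vartheta'(1)+\vartheta''(1)\end{pmatrix}.$$

Take $\vartheta=\xi$. On the sphere, $H$ then has the law of $G(l\,\cdot)/\sqrt d$. The matrix $\Gamma$ is invertible because $\xi$ has more than one nonzero coefficient.

**Lemma C.3** (cf. [18]). *For fixed $\alpha>0$,* $\ \mathbb P(\max_{\mathbb S^{d-1}}H\ge E_\alpha-1/d)\ge e^{-\alpha d-o(d)}$.

*Proof.* Let $t>t_0$ attain the minimum in (11). Put
$$b=(B(1+t))^{-1/2},\qquad\lambda=bt,\qquad R=1/b+b\,\xi''(1).$$
Stationarity in $t$ gives $\log(1+t)+2\alpha=\lambda^2(A+B/t)$. Hence
$$E_\alpha=\lambda A+bB,\qquad\lambda E_\alpha=\log(1+t)+2\alpha,\qquad(E_\alpha,R)^\top=\Gamma(\lambda,b)^\top.\tag{13}$$
By Lemma C.1, $b^2\xi''(1)<1$, and so $R>2\sqrt{\xi''(1)}$.

Fix a unit vector $x_0$. Condition on $\nabla_{\rm sp}H(x_0)=0$ and on a value of $(H,\partial_rH)(x_0)$ in the square $\mathcal U$ of side $1/d$ centered at $(E_\alpha,R)$. We claim that, with probability tending to one uniformly over $\mathcal U$, the only global maximizers on the sphere are $\pm x_0$.

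Write $q=x^\top x_0$. Since $H$ is even, it suffices to consider $q\ge0$. By Gaussian regression and (13), the conditioned field can be realized from an unconditioned $H$ as
$$H(x)-\frac{\xi'(q)}B\,x^\top\nabla_{\rm sp}H(x_0)+\lambda\xi(q)+bq\xi'(q),\tag{14}$$
plus a term that tends to zero in $C^3$ in probability, uniformly over $\mathcal U$. By (F2), its derivatives up to order three are bounded with probability tending to one.

*Points near $x_0$.* Since $\|W\|\to2$ in probability, the Hessian at $x_0$ is at most $-c_1I$ for some constant $c_1>0$, with probability tending to one. Taylor's formula along geodesics then gives $H(x)<H(x_0)$ for $q_1\le q<1$, where $q_1<1$ does not depend on $d$.

*The remaining points.* Fix $q\in[0,q_1]$ and write $x=qx_0+\sqrt{1-q^2}\,y$, with $y$ a unit vector orthogonal to $x_0$. The random part of (14) has covariance $(\xi(q^2)+\xi_q(y^\top y'))/d$, where
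$$\xi_q(s)=\xi(q^2+(1-q^2)s)-\xi(q^2)-(1-q^2)\xi'(q)^2s/B.$$
The coefficients of $\xi_q$ are nonnegative, since $\xi'(q)^2\le B\xi'(q^2)$ by Cauchy–Schwarz. The constant $\xi(q^2)/d$ represents a vanishing random shift.

Put $\psi_t(v)=b(1+t(1-v))$, and apply (F1) to $\xi_q$ with the test function
$$\psi(s)=\psi_t\big(\max\{q,\ q^2+(1-q^2)s\}\big)/(1-q^2).$$
Changing variables and integrating by parts gives
$$2\mathcal Q(\xi_q)\le E_\alpha-\lambda\xi(q)-\frac{\xi'(q)^2\psi_t(q)}B+\frac{q-q^2}{\psi_t(q)}+\frac{\log(1+t(1-q))}\lambda .$$
We also have
$$2bq\xi'(q)-\frac{\xi'(q)^2\psi_t(q)}B\le\frac{b^2Bq^2}{\psi_t(q)},\qquad\frac{q-q^2+b^2Bq^2}{\psi_t(q)}=bBq.$$
Adding the deterministic part of (14) therefore yields
$$\lambda\xi(q)+bq\xi'(q)+\mathcal Q(\xi_q)\le E_\alpha-\tfrac12\lambda B\,J_t(q).$$
By Lemma C.1, $J_t$ is bounded away from zero on $[0,q_1]$. A finite grid of values of $q$ and the gradient bound show that the conditioned field stays below $H(x_0)$ on this whole region. This proves the claim.

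*Counting maximizers.* Let $Z$ count the unit vectors $x$ such that $(H,\partial_rH)(x)\in\mathcal U$ and $\pm x$ are the only global maximizers. Then $Z\le2$. By the Kac–Rice formula, $\mathbb EZ$ is the product of three factors.

1. The area of the sphere times the density of the gradient at zero is $(e/B)^{d/2}e^{o(d)}$.
2. The probability of $\mathcal U$ is $\exp(-\frac d2(\lambda E_\alpha+bR)+o(d))$, by (13).
3. The conditional expectation of the absolute Hessian determinant, restricted to the event in the claim, is at least $\exp(d[\frac12b^2\xi''(1)-\log b]-o(d))$.

The third estimate follows from the claim, $\|W\|\to2$ and the semicircle law. We used that the logarithmic potential of the semicircle law at $y+1/y$ equals $y^2/2-\log y$ for $0<y<1$, with $y=b\sqrt{\xi''(1)}$.

Since $bR=1+b^2\xi''(1)$, multiplying the factors gives
$$\tfrac1d\log\mathbb EZ\ge\tfrac12\log(1+t)-\tfrac12\lambda E_\alpha-o(1)=-\alpha-o(1).$$
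Finally, $\mathbb P(Z>0)\ge\mathbb EZ/2$. ∎

Gaussian concentration gives
$$\mathbb P(|\max H-\mathbb E\max H|>s)\le2e^{-ds^2/(2A)}.\tag{15}$$
Together with Lemma C.3, this implies $\liminf\mathbb E\max H\ge E_\alpha-\sqrt{2A\alpha}$. Letting $\alpha\downarrow0$, and using (12) at $t=t_0$ for the opposite bound, we obtain
$$\lim_{d\to\infty}\mathbb E\max H=\mathcal Q(\xi)=E_0.\tag{16}$$

### C.4 Error probability

For part (a), apply Lemma C.2 and Proposition 3.2 with a small parameter $\eta'$. Since $\delta\ge e^{-S}$, the failure probability is at most $\delta e^{(\eta'-c)S}+e^{-S/\eta'}\le\delta$.

Suppose part (b) fails for every $C_0$. Then it fails along a sequence with $d\to\infty$, $N/S\to\infty$ and $d^{-1}\log\frac1\delta\to\alpha\in[0,\infty]$. Let $\mathcal E$ be the event $\sup|G|\ge(1-\eta/2)\sqrt\Psi$. In each case below, $c>0$ may also depend on $\alpha$, and the estimate holds far enough along the sequence.

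- If $\alpha=\infty$, then $\Psi\sim2A\log\frac1\delta$ and $S\sim\log\frac1\delta$. A single variable $G(z)$ with $\|z\|=l$ has variance $A$, so $\mathbb P(\mathcal E)\ge\delta e^{cS}$.
- If $0<\alpha<\infty$, choose $\alpha'\in(0,\alpha)$ with $E_{\alpha'}>(1-\eta/2)E_\alpha$. Lemma C.3 at $\alpha'$ gives $\mathbb P(\mathcal E)\ge\delta e^{cS}$.
- If $\alpha=0$, then (15) and (16) give $\mathbb P(\mathcal E^c)\le e^{-cS}$.

In the first two cases, the upper-tail inequality of Proposition 3.2 gives
$$\mathbb P\big(\sqrt N\Delta>(1-\eta)\sqrt\Psi\big)\ge e^{-\eta'S}\big(\delta e^{cS}-e^{-S/\eta'}\big)>\delta.$$
In the third case, the lower-tail inequality shows that this probability tends to one, so it eventually exceeds $\frac12\ge\delta$. Each case contradicts the choice of the sequence. ∎

## D Proof of Proposition 3.4

**Orthogonal features.** Use $v_j=e_j$, $r\sim\chi(d)/\sqrt d$ and $g_z(r,u)=\cos(r\,u^\top z)-1$. We check the steps leading to Proposition 3.2.

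- Lemma A.1 holds with the same proof.
- Lemma A.2 needs no truncation. The increments of $g_z$ are bounded by $|r\,u^\top(z-z')|$, and $ru$ is standard Gaussian.
- In Section B.1, replace (5) by the bound $|1-r|\,|u^\top z|$. Then $|Y|\le2$, $\mathbb EY^2\le C/d$ and $\|\nabla h_z\|\le l$.
- In Section B.2 the weights become $1+(d-1)\mathcal P_m(0)$. They vanish for $m=2$ and equal $1+O(1/d)$ uniformly for $m\ge4$.
- In Section B.3 the block size is $d$, and the product $\langle a\rangle_i\langle b\rangle_i$ disappears from (9).

So Proposition 3.2 holds with the same process $G$, and Appendix C applies.

**Independent features.** The passage to a net is the same as for ORF, using the classical Bernstein inequality.

Let $g$ be standard normal and $h$ be smooth and $l$-Lipschitz. Let $O_s$ be the Ornstein–Uhlenbeck semigroup, and put $a=\int_0^\infty e^{-s}O_sh'\,ds$. Then $|a|\le l$ and $\operatorname{Cov}(h(g),F(g))=\mathbb E[a(g)F'(g)]$. For $z=\|z\|e$, apply this to $h=\cos(\|z\|\,\cdot)$ in the coordinate $e^\top w_j$ of each frequency. This gives (8) for $X$ itself, with
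$$\tau(z,z')=-\frac1N\sum_ja_z(e^\top w_j)\,(e^\top z')\sin(w_j^\top z').$$
The summands are independent and bounded by $l^2$. Hoeffding's inequality gives (10) with the covariance $e^{-(\|z\|^2+\|z'\|^2)/2}(\cosh(z^\top z')-1)$ in place of $\Sigma$. Section B.4 then proves Proposition 3.2 for the corresponding Gaussian process $\tilde G$.

On the sphere of radius $\sqrt v$, the increment of $\tilde G$ between two directions with inner product $q$ has variance
$$(1-e^{-v(1-q)})(1-e^{-v(1+q)}).$$
This is nondecreasing in $v$. By the Sudakov–Fernique inequality, the expected maximum is largest on the outer sphere. There the covariance function is
$$\tilde\xi(q)=\xi(q)+\xi_2(q),\qquad\xi_2(q)=\tfrac12l^4e^{-l^2}q^2.$$
Use (F1), Gaussian concentration and the $d$ spheres from Lemma C.2. They show that $\sup|\tilde G|/\sqrt d$ converges to $E_{\rm RFF}:=\mathcal Q(\tilde\xi)$, and that each fixed deviation has probability exponentially small in $d$. The comparison with $S=d$ transfers this limit to $\sqrt{N/d}\,\Delta$.

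**Comparing the constants.** When $\vartheta'(0)=0$, optimizing the scale of $\psi$ in (F1) gives
$$\mathcal Q(\vartheta)^2=\inf_\psi\int_0^1\vartheta''\psi\ \int_0^1\frac1\psi .$$
Hence $\mathcal Q^2$ is superadditive. By Cauchy–Schwarz, $\mathcal Q(\xi_2)^2=l^4e^{-l^2}$, with equality at constant $\psi$. Also $\mathcal Q$ is subadditive, because the maximum of a sum of independent fields is at most the sum of their maxima. Applying these two properties to $\tilde\xi=\xi+\xi_2$ and using (16) gives both inequalities. ∎
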